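\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bp}{\bar\varphi}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\rkp}{\operatorname{rk}_+}
\newcommand{\Pm}{P_{\mathrm{match}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Noisy protocols and the matching polytope]{Noisy protocols and a bound below $2^{n/2}$ on the extension complexity of the matching polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

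\begin{document}

\begin{abstract}
We prove that the matching polytope and the perfect matching polytope of every graph on $n$ vertices have extension complexity $O(c^n)$, for an absolute constant $c<\sqrt2$. This improves by an exponential factor both Szusterman's bound $\poly(n)\,1.5^n$ for matchings and the bound $\poly(n)\,2^{n/2}$ of Faenza, Fiorini, Grappe and Tiwary for perfect matchings. The formulation is exact. It comes from a one-round protocol whose messages are hashed or noisy descriptions of an odd set, and we prove its correctness by duality and analytic continuation. We also give a semidefinite lift of size $O(1.375^n)$.
\end{abstract}

\maketitle

\section{Introduction}

A polytope $P$ with many facets may be the image, under an affine map, of a polytope $Q$ with far fewer. Such a $Q$ is called an \emph{extension} of $P$, and any linear program over $P$ can be solved over $Q$ instead. The \emph{extension complexity} $\xc(P)$ is the least number of facets of an extension of $P$.

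Suppose that $P$ has vertices $x_1,\dots,x_N$ and is cut out of its affine hull by inequalities $\langle a_i,x\rangle\le b_i$. Its \emph{slack matrix} has entries $S_{ij}=b_i-\langle a_i,x_j\rangle$. The \emph{non-negative rank} $\rkp(S)$ is the least number of non-negative rank-one matrices with sum $S$.

\begin{theorem}[Yannakakis \cite{Yan}]\label{thm:yan}
If $P$ is a polytope of positive dimension with slack matrix $S$, then $\xc(P)=\rkp(S)$.
\end{theorem}

Faenza, Fiorini, Grappe and Tiwary \cite{FFGT} identified non-negative factorizations of $S$ with randomized protocols in which Alice holds a row, Bob holds a column, and the output is non-negative and equals the entry of $S$ on average. Szusterman \cite{Szu} restated this correspondence in terms of the \emph{width} of a protocol, the number of transcripts that can lead to a positive output.

For a graph $G=(V,E)$, let $\Pm(G)$ and $P_{PM}(G)$ be the convex hulls of the characteristic vectors of its matchings and of its perfect matchings. Write $P_{PM}(n)=P_{PM}(K_n)$ for even $n$. By Edmonds' theorem \cite{Edm},
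\begin{equation}\label{eq:edmonds}
P_{PM}(n)=\{x\ge0:\ x(\delta(v))=1\ \ (v\in V),\quad x(\delta(U))\ge1\ \ (U\subset V,\ |U|\text{ odd})\}.
\end{equation}
Rothvoss \cite{Rot} proved that $\xc(P_{PM}(n))=2^{\Omega(n)}$. The best upper bound known to us is
\[
\xc(P_{PM}(n))\le\poly(n)\,2^{n/2}.
\]
It is obtained in \cite{FFGT} by covering the perfect matchings with complete bipartite graphs, and is implicit in the work of Kaibel, Pashkovich and Theis \cite{KPT}. Szusterman \cite[Theorem 4]{Szu} adapted the covering argument to matchings of all sizes and proved $\xc(\Pm(G))\le n^3\ln(n)\,1.5^n$ for every graph on $n$ vertices. Our main result improves both bounds.

\begin{theorem}\label{thm:main}
There is an absolute constant $c<\sqrt2$ such that every graph $G$ on $n$ vertices satisfies
\[
\xc(P_{PM}(G))\le\xc(\Pm(G))=O(c^n).
\]
\end{theorem}

The first inequality holds because $P_{PM}(G)$ is a face of $\Pm(G)$. For the converse direction, \cite{Rot,Szu} double the number of vertices, but this loss is easily avoided. Let $n'\in\{n,n+1\}$ be even. Every matching of $G$ extends to a perfect matching of $K_{n'}$, and $\Pm(G)$ is closed downwards in $\R^E_{\ge0}$. Hence
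\[
\Pm(G)=\{x\in\R^E:\ 0\le x\le y|_E\text{ for some }y\in P_{PM}(n')\},
\]
which gives
\begin{equation}\label{eq:down}
\xc(\Pm(G))\le\xc(P_{PM}(n'))+2|E|.
\end{equation}
Together with \cite{FFGT}, this elementary remark already lowers the base $1.5$ to $\sqrt2$. The content of Theorem~\ref{thm:main} is that $\sqrt2$ is not the true base for either polytope. The gap $\sqrt2-c$ given by our proof is extremely small, and the construction is probabilistic.

Here is the idea. Alice holds an odd set $U$ and Bob holds a perfect matching $M$. We group most vertices into pairs, so that these pairs and the edges of $M$ form $\ell$ paths, where $\ell$ is a small constant fraction of $n$. It is enough to certify that $U$ meets some path in an odd number of vertices. Alice has two ways of saying less than $n/2$ bits about $U$. She can send the parities of $U$ on all pairs, with only a hash of $U$ on the ends of the paths. Or she can send $U$ on the ends, with only a noisy version of the parities. We attach a generating function to every solution of the dual problem. Each kind of message gives an approximate analytic continuation of this function, and comparing the two at an imaginary point yields the odd set inequality. All errors are proportional to a quantity which also appears with a favourable sign, so the conclusion is exact.

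Several ingredients come from elsewhere. Superimposing a fixed pairing on a matching is the device behind the $2^{n/2}$-time algorithms for counting perfect matchings \cite{Bjo,CP}. Hashing for a receiver with side information goes back to Slepian and Wolf \cite{SW}, and simulating noise with a random codebook goes back to Wyner \cite{Wyn} (see also \cite{Cuf}). Our dual solutions are pseudo-expectations of the kind used for lower bounds in \cite{CLRS}. Undoing erasures or noise by complex analysis of generating functions is familiar from population recovery \cite{MS,DOS,PSW}.

Section~\ref{sec:dual} gives the dual criterion for correctness, and Section~\ref{sec:protocol} proves Theorem~\ref{thm:main}. In Section~\ref{sec:psd}, the same pairings give a semidefinite lift with the explicit base $1.375$. Three existence lemmas are proved in the Appendix.

\section{One-round protocols and admissible functionals}\label{sec:dual}

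From now on $n=2m$, $V=[n]$, and $\mathcal O$ is the set of odd subsets of $V$. We identify $U$ with its characteristic vector in $\F^V$ and write $U_J$ for its restriction to $J\subset V$. For a perfect matching $M$ of $K_n$, put $k_M(U)=|M\cap\delta(U)|$. The slack of $M$ in the odd set inequality of $U$ is $k_M(U)-1$.

\begin{dfn}
A \emph{message} is a function $\mathcal O\to\R_{\ge0}$. A finite set $\Gamma$ of messages is \emph{correct} if, for every $M$, the function $k_M-1$ is a non-negative combination of members of $\Gamma$. A linear functional $\lambda:\R^{\mathcal O}\to\R$ is \emph{admissible} for $\Gamma$ if it is non-negative on every member of $\Gamma$.
\end{dfn}

A correct set is a one-round protocol of width at most $|\Gamma|$. Indeed, scale the messages so that their sum is at most $1$. Alice sends each message with probability equal to its value at $U$, and Bob claims its coefficient in $k_M-1$. He claims $0$ if she sends nothing. The following criterion spares us from writing down Bob's claims.

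\begin{prop}\label{prop:dual}
Suppose that $\lambda(k_M-1)\ge0$ for every $M$ and every $\lambda$ admissible for $\Gamma$. Then $\Gamma$ is correct, and $\xc(P_{PM}(n))\le|\Gamma|+\binom n2$.
\end{prop}

\begin{proof}
Correctness is Farkas' lemma. It gives a non-negative factorization of size $|\Gamma|$ of the odd set rows of the slack matrix of \eqref{eq:edmonds}. There are $\binom n2$ other rows, and Theorem~\ref{thm:yan} applies.
\end{proof}

We say that Alice \emph{may announce} $\Phi(U)$ if $\Gamma$ contains the indicators of all level sets of $\Phi$. An admissible functional is then non-negative on every non-negative function of $\Phi(U)$.

As an example, consider the protocol of \cite{FFGT}. If $M\subset\delta(X)$ and $|U\cap X|<|U\setminus X|$, then
\[
k_M(U)-1=\bigl(|U\setminus X|-|U\cap X|-1\bigr)+2\,\bigl|\{uv\in M:\ u\in U\cap X,\ v\notin U\}\bigr|,
\]
and the other case is symmetric. So it suffices that Alice may announce $|U\cap X|$ and $|U\setminus X|$ together with any two coordinates of $U$, for $\poly(n)2^{n/2}$ suitable sets $X$.

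We shall use Fourier expansions $f=\sum_{S\subset[\ell]}\hat f(S)\chi_S$ of functions on $\{0,1\}^\ell$, where $\chi_S(\sigma)=(-1)^{\sum_{a\in S}\sigma_a}$. We write $\|f\|=\sum_S|\hat f(S)|$, and $|\sigma|$ is the Hamming weight. Every non-zero product of factors $\sigma_a$ and $1-\sigma_a$ has norm $1$. Binary vectors are added modulo $2$, and $h$ is the binary entropy function.

\section{A protocol for the perfect matching polytope}\label{sec:protocol}

Set $\alpha=10^{-5}$, $\theta=10^{-7}$ and $\kappa=10^{-13}$. A further constant $\eta\in(0,\kappa)$ will be fixed at the end of paragraph~\ref{sec:correct}, and $\rho=2^{-16/\eta}$. We always assume that $n$ is large enough in terms of $\eta$. Let $\ell$ be the largest multiple of $1024$ not exceeding $\rho m$, and put
\[
d=\lfloor\alpha\ell\rfloor,\qquad K=\lfloor\kappa\ell\rfloor,\qquad L=2\lfloor\eta\ell/2\rfloor,\qquad \Delta=2^{-\theta K},\qquad B=\sum_{i\le 2L}\binom\ell i .
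\]
The number $\Delta$ will measure errors, and $B$ their amplification. We have $B\le2^{h(2\eta)\ell}$, while $B$ exceeds $4^L$ and any fixed polynomial in $\ell$. We write $X\lesssim Y$ when $X\le B^CY$ for an absolute constant $C$, \emph{independent of $\eta$}. If a random set $T\subset[\ell]$ contains each element independently with probability at most $4\theta$, then
\begin{equation}\label{eq:tail}
\Pr(|T|>d-2)\le\Bigl(\frac{4e\theta\ell}{d-1}\Bigr)^{d-1}\le\Delta .
\end{equation}

\subsection{Description of the protocol}

The two parties agree beforehand on frames, codebooks and hash functions.

A \emph{frame} consists of a set $R$ of $2\ell$ vertices and a partition $P$ of $V\setminus R$ into $m-\ell$ pairs, split as $P=P_1\sqcup P_2$ with $|P_1|,|P_2|\ge m/3$. It \emph{fits} $M$ if the multigraph $M\cup P$ has no cycle and each of its $\ell$ paths contains at most $2^{12}m/\ell$ pairs of $P$. The ends of these paths are the vertices of $R$.

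\begin{lem}\label{lem:frames}
There is a list of at most $\poly(n)\,2^{0.003\ell}$ frames such that every perfect matching is fitted by one of them.
\end{lem}

Fix a frame of the list. Let $\varphi=\varphi(U)\in\F^P$ be the vector of parities $\varphi_{uv}=U_u+U_v$, and let $\varphi_1,\varphi_2$ be its restrictions to $P_1,P_2$. The next lemma lets Alice imitate $L$ random bit flips in $\varphi_i$ using few possible outputs.

\begin{lem}\label{lem:code}
For each $i\in\{1,2\}$ there are vectors $y_1,\dots,y_N\in\F^{P_i}$, with
\[
N\le 9m\,4^\ell\,2^{|P_i|}(3L/m)^{L/2},
\]
and functions $p_1,\dots,p_N:\F^{P_i}\to\R_{\ge0}$ with sum $1$, such that for every $y\in\F^{P_i}$:
\begin{enumerate}
\item[(i)] if $p_j(y)>0$, then $y+y_j$ has even weight at most $L$;
\item[(ii)] $\bigl|\sum_jp_j(y)\chi_W(y+y_j)-(1-2|W|/|P_i|)^L\bigr|\le\Delta$ for every $W\subset P_i$.
\end{enumerate}
\end{lem}

To hash $U_R$, split $R$ into blocks $R_1,\dots,R_{256}$ of size $\ell/128$. Let $D=2^K$ and $N_0=D\lceil2^{0.97\ell}\rceil$, and consider maps
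\[
h_{i,s}:[N_0]\times\F^{R_i}\to[N_0]\qquad(i\in[256],\ s\in[D]).
\]
Given $A\subset R$ and seeds $s_1,\dots,s_{256}\in[D]$, define for $w\in\F^R$
\[
H_0(w)=1,\qquad \xi_i(w)=(H_{i-1}(w),\,w_{A\cap R_i}),\qquad H_i(w)=h_{i,s_i}(\xi_i(w)),
\]
where $w_{A\cap R_i}$ is padded with zeros. Both $\xi_i$ and $H_i$ depend only on the coordinates in $A_i=A\cap(R_1\cup\dots\cup R_i)$, so we also regard them as functions on $\F^{A_i}$.

A \emph{system} is a family of $\ell$ affine forms $\sigma_a(w)=w_{u_a}+w_{v_a}+\epsilon_a$ over $\F$, where the pairs $\{u_a,v_a\}$ partition $R$. Given a system, call $A$ \emph{light} if it meets at most $31\ell/32$ of these pairs. A pattern $w\in\F^{A_i}$ determines the forms whose two variables lie in $A_i$. Call $w$ \emph{good} if at most $K+2$ of these forms equal $1$, and let $\mathcal Z_i\subset\F^{A_i}$ be the set of good patterns.

\begin{lem}\label{lem:hash}
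There are maps $h_{i,s}$ and a random set $A\subset R$, taking values in a family $\mathcal A$ of at most $2^{0.001\ell}$ sets, such that the following holds for every system.
\begin{enumerate}
\item[(i)] Any $2d$ of the events $v\in A$ are independent, and each has probability $3/4$. The set $A$ is light with probability at least $1-\Delta$.
\item[(ii)] For every light $A\in\mathcal A$, all seeds and all $i$, the map $H_i$ is at most $B$-to-one on $\mathcal Z_i$.
\item[(iii)] For every light $A\in\mathcal A$, all $i\ge1$, all $s_1,\dots,s_{i-1}$ and all $\xi\in[N_0]\times\F^{R_i}$, at most $B$ pairs $(s,w)\in[D]\times\mathcal Z_i$ satisfy $\xi_i(w)\ne\xi$ and $h_{i,s}(\xi_i(w))=h_{i,s}(\xi)$.
\end{enumerate}
\end{lem}

The three lemmas are proved in the Appendix. The set $\Gamma$ consists of the following messages.
\begin{itemize}
\item \emph{Local messages.} Alice may announce $U_J$, for any $J\subset V$ with $|J|\le2^{13}m/\ell+2$.
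\item \emph{Hashed messages.} For every frame of the list, every $A\in\mathcal A$, all seeds, all indices $i,i'$ and every $J\subset R$ with $|J|\le2d$, she may announce
\[
(\varphi,\ H_i(U_R),\ U_{R_{i'}},\ U_J).
\]
\item \emph{Noisy messages.} For every frame of the list and $i\in\{1,2\}$, she may draw $j$ with probability $p_j(\varphi_i)$ and send $(j,\varphi_{3-i},U_R)$. Formally, $\Gamma$ contains the product of each $p_j(\varphi_i)$ with the indicator of each level set of $(\varphi_{3-i},U_R)$.
\end{itemize}

\subsection{Correctness of the protocol}\label{sec:correct}

Fix an admissible functional $\lambda$, a perfect matching $M$, and a frame of the list that fits $M$. For $a\in[\ell]$, let $u_a,v_a$ be the ends of the $a$-th path of $M\cup P$, and let $W_a\subset P$ be the set of pairs on it. The parity of $U$ on this path is
\begin{equation}\label{eq:sigma}
\sigma_a=U_{u_a}+U_{v_a}+\sum_{p\in W_a}\varphi_p\pmod 2 .
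\end{equation}
The paths partition $V$, so $\sigma=\sigma(U)\in\{0,1\}^\ell$ has odd weight. The number of edges of $M\cap\delta(U)$ on the $a$-th path is congruent to $\sigma_a$ modulo $2$, hence is at least $\sigma_a$. Each path has at most $2^{13}m/\ell+2$ vertices, so the local messages give $\lambda(k_M-|\sigma|)\ge0$. It remains to prove
\begin{equation}\label{eq:goal}
\lambda(1-|\sigma|)\le0 .
\end{equation}

For a function $f$ on $\{0,1\}^\ell$ we write $\lambda(f)$ for $\lambda(f\circ\sigma)$. For a value $\bp=(\bp_1,\bp_2)$ of $\varphi$, put $\lambda_{\bp}(f)=\lambda(\one_{\varphi=\bp}\,f)$ and $\lambda_{\bp_1}=\sum_{\bp_2}\lambda_{\bp}$. By \eqref{eq:sigma} and the hashed messages, $\lambda_{\bp}$ is non-negative on every non-negative function of at most $d$ coordinates of $\sigma$. In particular the numbers
\[
\beta_{\bp}=\sum_{a\ne b}\lambda_{\bp}(\sigma_a\sigma_b),\qquad \beta=\sum_{\bp}\beta_{\bp}
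\]
are non-negative; here the sum is over ordered pairs. All our errors will be multiples of $\beta$.

To achieve this, we remove the contribution of the unit vectors $\mathbf e_a$, at which \eqref{eq:goal} is tight. Put
\[
f^\flat(\sigma)=f(\sigma)-\sum_af(\mathbf e_a)\,\sigma_a .
\]
If $k$ is the integer $\sum_{a\in S}\sigma_a$, then $\chi_S^\flat=1-|\sigma|+4\lfloor k/2\rfloor$, and $0\le4\lfloor k/2\rfloor\le2k(k-1)$. By linearity, every $f$ of degree at most $d$ satisfies
\begin{equation}\label{eq:flat}
\bigl|\lambda_{\bp}(f^\flat)-f(0)\,\lambda_{\bp}(1-|\sigma|)\bigr|\le2\|f\|\,\beta_{\bp}.
\end{equation}

Next we record what the noisy messages say. Replacing $\varphi_i$ by $y_j$ in \eqref{eq:sigma} turns $\sigma$ into $\sigma+e_j(\varphi_i)$, where the $a$-th coordinate of $e_j(\varphi_i)$ is the parity of $\varphi_i+y_j$ on $W_a\cap P_i$. Thus $\sigma+e_j(\varphi_i)$ is determined by $(j,\varphi_{3-i},U_R)$. When $p_j(\varphi_i)>0$, the vector $e_j(\varphi_i)$ has even weight at most $L$, so $\sigma+e_j(\varphi_i)$ has odd weight. Define
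\[
(\mathcal N_{\bp_i}f)(\sigma)=\sum_jp_j(\bp_i)\,f(\sigma+e_j(\bp_i)).
\]
Then, for $i\in\{1,2\}$ and every fixed $\bp_{3-i}$,
\begin{equation}\label{eq:noisy}
\sum_{\bp_i}\lambda_{\bp}(\mathcal N_{\bp_i}f)\ge0\qquad\text{whenever $f\ge0$ on all vectors of odd weight.}
\end{equation}
We first use the noise in $P_2$ to get a rough bound.

\begin{claim}\label{cl:rough}
If $|S|\le d$, then $\sum_{\bp_1}|\lambda_{\bp_1}(\chi_S^\flat)|\lesssim\beta$.
\end{claim}

\begin{proof}
Let $\psi$ be the polynomial of degree at most $L+1$ that equals $1$ at the even points and $0$ at the odd points of $\{0,\dots,L+1\}$. Newton's interpolation formula gives $|\psi(k)|\le\sum_{i\le L+1}2^i\binom ki\le B^2$ for integers $0\le k\le\ell$. Hence both polynomials
\[
\psi_\pm(k)=\pm\psi(k)+B^2\binom k{L+2}
\]
are non-negative at all odd $k\in[0,\ell]$.

Let $F=\mathcal N_{\bp_2}\bigl(\psi_\pm(|\cdot|)\bigr)$. It has degree at most $L+2\le d$ and is bounded by $2B^3$, so $\|F\|\le2B^4$. Since the noise has even weight at most $L$, we have exactly $F(0)=\pm1$ and $F(\mathbf e_a)=0$ for all $a$. In particular $F^\flat=F$. Summing \eqref{eq:flat} over $\bp_2$ and using \eqref{eq:noisy}, we get
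\[
0\le\pm\lambda_{\bp_1}(1-|\sigma|)+4B^4\sum_{\bp_2}\beta_{\bp}.
\]
So $\sum_{\bp_1}|\lambda_{\bp_1}(1-|\sigma|)|\le4B^4\beta$. The claim follows from \eqref{eq:flat} with $f=\chi_S$.
\end{proof}

For an arbitrary function $f$ on $\{0,1\}^\ell$, set
\[
\Lambda(f)=\sum_{|S|\le d}\hat f(S)\,\lambda(\chi_S^\flat).
\]
Then $|\Lambda(f)|\lesssim\|f\|\beta$ by Claim~\ref{cl:rough}, and $\Lambda(f)=\lambda(f^\flat)$ if $\deg f\le d$. Our generating function is the real polynomial
\[
g(t)=\Lambda(t^{|\sigma|})=\sum_{|S|\le d}q_t(S)\,\lambda(\chi_S^\flat),\qquad q_t(S)=\Bigl(\frac{1-t}2\Bigr)^{|S|}\Bigl(\frac{1+t}2\Bigr)^{\ell-|S|}.
\]
For $t\in[0,1]$ the function $t^{|\sigma|}$ has norm $1$, and its derivative in $t$ has norm at most $\ell$. Also $1^\flat=1-|\sigma|$ and $|\sigma|^\flat=0$. Therefore
\begin{equation}\label{eq:g}
g(1)=\lambda(1-|\sigma|),\qquad g'(1)=0,\qquad |g|+|g'|\lesssim\beta\ \text{ on }[0,1].
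\end{equation}

We shall continue $g$ in two ways from the interval $I$ to the half-disc $\Omega$, where
\[
I=[1-2\theta,\,1-\theta],\qquad \Omega=\bigl\{t\in\mathbb C:\ \Im t>0,\ |t-\tfrac7{16}|<\tfrac9{16}-\theta\bigr\}.
\]
Note that $I\subset\partial\Omega$ and $\ii/4\in\Omega$. Put $z(t)=(16t-7)/9$. On $\overline\Omega$ we have $|z(t)|\le1$ and $|t|\le1-\theta$. The first continuation comes from the hashed messages.

\begin{claim}\label{cl:hash}
(a) For $t\in[1-2\theta,1]$ we have $\beta t^{\ell-2}-g''(t)\lesssim\Delta\beta$.

(b) There are finitely many numbers $c_0,c_1,\ldots\ge0$ with $\sum_jc_j\lesssim\beta$ such that
\[
\Bigl|g''(t)-\sum_jc_j\,z(t)^j\Bigr|\lesssim\Delta\beta\qquad\text{for all }t\in I.
\]
\end{claim}

\begin{proof}
Given $a\ne b$, let $T_t$ be a random subset of $[\ell]\setminus\{a,b\}$ containing each element independently with probability $1-t$. Then
\[
g''(t)=\sum_{a\ne b}\Lambda\Bigl(\sigma_a\sigma_b\prod_{r\ne a,b}t^{\sigma_r}\Bigr),\qquad \prod_{r\ne a,b}t^{\sigma_r}=\E\prod_{r\in T_t}(1-\sigma_r).
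\]
Put $Y_T=\prod_{r\in T}(1-\sigma_r)$ if $|T|\le d-2$, and $Y_T=0$ otherwise. The function $\sigma_a\sigma_bY_T$ has degree at most $d$ and vanishes at the unit vectors, so $\Lambda$ and $\lambda$ agree on it. By \eqref{eq:tail},
\begin{equation}\label{eq:g2}
\Bigl|g''(t)-\sum_{a\ne b}\sum_{\bp}\E\,\lambda_{\bp}(\sigma_a\sigma_bY_{T_t})\Bigr|\lesssim\Delta\beta\qquad(1-2\theta\le t\le1).
\end{equation}
Every set $T$ contributes a non-negative amount to the double sum, and $T=\emptyset$ contributes $\beta t^{\ell-2}$. This proves (a).

For (b), fix $a,b,\bp$. Then \eqref{eq:sigma} is a system in the variables $U_R$. For functions $f$ of $U_R$, write $\lambda_*(f)=\lambda_{\bp}(\sigma_a\sigma_bf)$, and let $\beta_*=\lambda_*(1)$. The numbers $\beta_*$ add up to $\beta$. By \eqref{eq:g2}, it suffices to prove (b) with $\E\lambda_*(Y_{T_t})$ in place of $g''(t)$ and $\beta_*$ in place of $\beta$.

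Let $t\in I$ and $z=z(t)$, so that $1-4\theta\le z\le1-\theta$. Let $E_A=\{r:u_r,v_r\in A\}$ and
\[
Z_A=\E\bigl[\one_{|T_z|\le d-2}\,Y_{T_z\cap E_A}\bigr],
\]
the expectation being over $T_z$ only. If $|T|\le d-2$ and $A$ is random, then by Lemma~\ref{lem:hash}(i) the set $T\cap E_A$ keeps each element of $T$ independently with probability $9/16$. Thinning $T_z$ in this way gives the law of $T_t$, since $\frac9{16}(1-z)=1-t$. As $0\le\lambda_*(Y_T)\le\beta_*$ for all $T$, \eqref{eq:tail} gives
\begin{equation}\label{eq:thin}
\bigl|\E\lambda_*(Y_{T_t})-\E_A\lambda_*(Z_A)\bigr|\le\Delta\beta_* .
\end{equation}
The sets $A$ that are not light contribute between $0$ and $\Delta\beta_*$ to $\E_A\lambda_*(Z_A)$.

Fix a light $A$. We now replace the variables of $Z_A$ by their hash, one block at a time. For $w\in\F^{A_i}$, let $Z^w$ be obtained from $Z_A$ by substituting $w$ for the variables in $A_i$. Let $j(w)$ be the number of $r\notin\{a,b\}$ such that $w$ determines $\sigma_r$ and $\sigma_r(w)=1$. A term of $Z_A$ survives the substitution only if $T_z$ avoids these indices. So $Z^w$ is a non-negative combination, of total weight at most $z^{j(w)}$, of $0/1$-valued functions of at most $2d-4$ coordinates of $U_R$. The hashed messages then give, for $i\ge1$ and every $\xi$,
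\begin{equation}\label{eq:cell}
0\le\lambda_*\bigl(\one_{\xi_i(U_R)=\xi}\,Z^w\bigr)\le z^{j(w)}\,\lambda_*\bigl(\one_{\xi_i(U_R)=\xi}\bigr).
\end{equation}
Consider
\[
F_i=\sum_{w\in\mathcal Z_i}\one_{H_i(U_R)=H_i(w)}\,Z^w,\qquad F_i'=\sum_{w\in\mathcal Z_i}\one_{\xi_i(U_R)=\xi_i(w)}\,Z^w ,
\]
so that $F_0=Z_A$.

Splitting according to the value of $U_{A\cap R_i}$ shows that $F_{i-1}$ is the sum defining $F_i'$, extended to all $w\in\F^{A_i}$ whose restriction to $A_{i-1}$ is good. Each additional $w$ has $j(w)>K$. By Lemma~\ref{lem:hash}(ii), at most $B$ of them share a value of $\xi_i$. So \eqref{eq:cell} gives
\[
0\le\lambda_*(F_{i-1}-F_i')\le Bz^K\beta_*\le B\Delta\beta_* .
\]
The difference $F_i-F_i'$ consists of the terms with $\xi_i(w)\ne\xi_i(U_R)$ and $H_i(w)=H_i(U_R)$. Split it according to the value of $\xi_i(U_R)$ and average over a uniform seed $s_i$. Lemma~\ref{lem:hash}(iii) and \eqref{eq:cell} give
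\[
0\le\E_{s_i}\lambda_*(F_i-F_i')\le B\beta_*/D\le B\Delta\beta_* .
\]
Summing over $i$, with independent uniform seeds, we obtain $|\lambda_*(Z_A)-\E_s\lambda_*(F_{256})|\lesssim\Delta\beta_*$.

Finally, for $w\in\mathcal Z_{256}$ the function $Z^w$ is a constant within $\Delta$ of $z^{j(w)}$. Put
\[
c_j=\E_{A,s}\Bigl[\one_{A\text{ light}}\sum_{w\in\mathcal Z_{256}:\ j(w)=j}\lambda_*\bigl(\one_{H_{256}(U_R)=H_{256}(w)}\bigr)\Bigr].
\]
These numbers are non-negative and do not depend on $t$. Their sum is at most $B\beta_*$ by Lemma~\ref{lem:hash}(ii). Together with \eqref{eq:thin}, the above estimates give $|\E\lambda_*(Y_{T_t})-\sum_jc_jz^j|\lesssim\Delta\beta_*$.
\end{proof}

The second continuation comes from the noise in $P_1$. It reflects the fact that $|\sigma|$ is odd.

\begin{claim}\label{cl:noise}
There is a complex polynomial $G_1$ such that
\[
|G_1|\lesssim\beta\ \text{ on }\overline\Omega,\qquad |G_1-g|\lesssim\Delta\beta\ \text{ on }I,\qquad \Re G_1(\ii/4)=0 .
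\]
\end{claim}

\begin{proof}
\emph{Step 1: a signed measure on odd vectors.} Define a real signed measure $\mu$ on $\{0,1\}^\ell$ by
\[
\mu(f)=\sum_{\bp_1}\lambda_{\bp_1}\bigl((\mathcal N_{\bp_1}f)^\flat\bigr)
=\sum_{\bp_1}\lambda_{\bp_1}(\mathcal N_{\bp_1}f)-\sum_{\bp_1}\sum_a\lambda_{\bp_1}(\sigma_a)\,(\mathcal N_{\bp_1}f)(\mathbf e_a).
\]
By \eqref{eq:noisy}, the first term on the right is a non-negative measure on the vectors of odd weight. The second term is supported on vectors of odd weight at most $L+1$. So $\mu$ is supported on vectors of odd weight, and it is non-negative outside the ball $\mathcal B=\{\sigma:|\sigma|\le L+1\}$.

Put $\omega_a=|W_a\cap P_1|/|P_1|$ and $x_S=1-2\sum_{a\in S}\omega_a$. Then $\sum_a\omega_a=1$, and $\omega_a\le2^{14}/\ell$ because the frame fits $M$. The operator $\mathcal N_{\bp_1}$ multiplies $\chi_S$ by a number in $[-1,1]$, which is within $\Delta$ of $x_S^L$ by Lemma~\ref{lem:code}(ii). Claim~\ref{cl:rough} therefore gives
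\begin{equation}\label{eq:mu}
|\mu(\chi_S)|\lesssim\beta,\qquad \bigl|\mu(\chi_S)-x_S^L\,\lambda(\chi_S^\flat)\bigr|\lesssim\Delta\beta\qquad(|S|\le d).
\end{equation}

We deduce that the total variation of $\mu$ is $\lesssim\beta$. The function $\binom{|\sigma|}{L+2}$ vanishes on $\mathcal B$, is at least $1$ elsewhere, and has degree at most $d$ and norm at most $B$. By \eqref{eq:mu}, the mass of $\mu$ outside $\mathcal B$ is $\lesssim\beta$. The indicator of a point of $\mathcal B$ with support $T_0$ agrees on $\mathcal B$ with
\[
\sum_{T\supset T_0,\ |T|\le L+1}(-1)^{|T\setminus T_0|}\prod_{a\in T}\sigma_a .
\]
This function has degree at most $d$ and norm at most $B$, so it is also bounded by $B$. Hence the mass of each of the at most $B$ points of $\mathcal B$ is $\lesssim\beta$ in absolute value.

\emph{Step 2: undoing the noise.} Let $\zeta(x)=(1+e^{\ii\pi x})/2$ and
\[
Q(x)=\Bigl(\frac{1-\zeta(x)}x\Bigr)^L\ \sum_{j=0}^K\binom{L-1+j}j\zeta(x)^j .
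\]
We have $(1-\zeta(x))/x=-\frac{\ii}2\int_0^\pi e^{\ii\tau x}\,d\tau$, and $L$ is even. So $Q(x)=\int e^{\ii\tau x}\,d\varrho(\tau)$ for a \emph{real} signed measure $\varrho$ on $[0,\pi(K+L)]$, of total variation at most $(\pi/2)^L\binom{K+L}L\le B^2$. In particular $|Q|\le B^2$ on $\R$.

The sum in $Q$ is a partial sum of the series of $(1-\zeta)^{-L}$. For $x\in[2/3,1]$ we have $|\zeta(x)|\le1/2$ and $|1-\zeta(x)|\le1$, so
\begin{equation}\label{eq:Q}
|x^LQ(x)-1|\le\sum_{j>K}\binom{L-1+j}j2^{-j}\le\Bigl(\frac23\Bigr)^K\sum_{j\ge0}\binom{L-1+j}j\Bigl(\frac34\Bigr)^j=\Bigl(\frac23\Bigr)^K4^L\le B\Delta .
\end{equation}
Define
\[
G_1(t)=\sum_{S\subset[\ell]}q_t(S)\,Q(x_S)\,\mu(\chi_S).
\]
For $t\in I$, the weights $q_t(S)$ form a probability distribution to which \eqref{eq:tail} applies. So the terms with $|S|>d$ contribute $\lesssim\Delta\beta$ in absolute value. If $|S|\le d$, then $x_S\ge1-2^{15}\alpha>2/3$, and \eqref{eq:mu} and \eqref{eq:Q} give $|Q(x_S)\mu(\chi_S)-\lambda(\chi_S^\flat)|\lesssim\Delta\beta$. Hence $|G_1-g|\lesssim\Delta\beta$ on $I$.

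\emph{Step 3: complex values of $t$.} Write $Q$ as an integral and use $x_S=\sum_{a\notin S}\omega_a-\sum_{a\in S}\omega_a$. The sum over $S$ factors, and
\[
G_1(t)=\sum_{\sigma}\mu(\{\sigma\})\int\prod_{a:\,\sigma_a=0}(\cos\tau\omega_a+\ii t\sin\tau\omega_a)\prod_{a:\,\sigma_a=1}(t\cos\tau\omega_a+\ii\sin\tau\omega_a)\,d\varrho(\tau).
\]
Each angle $\vartheta=\tau\omega_a$ satisfies $0\le\vartheta\le2^{15}\pi\kappa<\theta$. For $t\in\overline\Omega$ we thus have
\begin{gather*}
|\cos\vartheta+\ii t\sin\vartheta|^2=\cos^2\vartheta-2\Im(t)\sin\vartheta\cos\vartheta+|t|^2\sin^2\vartheta\le1,\\
|t\cos\vartheta+\ii\sin\vartheta|\le|t|+\vartheta\le1 .
\end{gather*}
So $|G_1|\lesssim\beta$ on $\overline\Omega$. If $t$ is purely imaginary, the factors of the first product are real and those of the second are purely imaginary. On the support of $\mu$, the second product has an odd number of factors. Since $\mu$ and $\varrho$ are real, $\Re G_1(\ii/4)=0$.
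\end{proof}

To compare the two continuations we use the two-constants theorem \cite[Section 4.3]{Ran}, in the following form. Let $\gamma\in(0,1)$ be the harmonic measure of $I$ in $\Omega$, seen from $\ii/4$. If a polynomial has modulus at most $X$ on $\overline\Omega$ and at most $\Delta X$ on $I$, then its modulus at $\ii/4$ is at most $\Delta^\gamma X$. Note that $\gamma$ is an absolute constant.

\begin{proof}[Proof of correctness]
Put $t_0=\ii/4$ and $t_1=1-\theta$. With the $c_j$ of Claim~\ref{cl:hash}, let $G_2$ be the real polynomial defined by
\[
G_2''(t)=\sum_jc_jz(t)^j,\qquad G_2(t_1)=g(t_1),\qquad G_2'(t_1)=g'(t_1).
\]
By \eqref{eq:g} and Claim~\ref{cl:hash}(b), $|G_2|\lesssim\beta$ on $\overline\Omega$ and $|G_2-g|\lesssim\Delta\beta$ on $I$. Applying the two-constants theorem to $G_2-G_1$ and using Claim~\ref{cl:noise}, we get
\begin{equation}\label{eq:upper}
\Re G_2(t_0)\le|G_2(t_0)-G_1(t_0)|\lesssim\Delta^\gamma\beta .
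\end{equation}

For a lower bound, let $z_0=z(t_0)$ and $z_1=z(t_1)$. Taylor's formula at $t_1$ reads
\[
G_2(t_0)=g(t_1)+(t_0-t_1)g'(t_1)+\Bigl(\frac9{16}\Bigr)^2\sum_jc_j\int_{z_0}^{z_1}(z-z_0)z^j\,dz .
\]
The $j$-th integral equals
\[
\frac{z_1^{j+2}}{j+2}-\frac{z_0z_1^{j+1}}{j+1}+\frac{z_0^{j+2}}{(j+1)(j+2)} .
\]
Its real part is non-negative, because $\Re z_0<0$ and $|z_0|<z_1$. Since $c_j\ge0$ and $(g-tg')'=-tg''$, \eqref{eq:g} gives
\[
\Re G_2(t_0)\ge g(t_1)-t_1g'(t_1)=\lambda(1-|\sigma|)+\int_{t_1}^1t\,g''(t)\,dt .
\]
Now use Claim~\ref{cl:hash}(a), the bound $\int_{t_1}^1t^{\ell-1}dt\ge1/(2\ell)$, and \eqref{eq:upper}. For an absolute constant $C$ we obtain
\[
\lambda(1-|\sigma|)\le\Bigl(B^C\Delta^\gamma-\frac1{2\ell}\Bigr)\beta .
\]
None of $C,\gamma,\theta,\kappa$ depends on $\eta$. We fix $\eta\in(0,\kappa)$ so small that $C\,h(2\eta)<\gamma\theta\kappa$. Then $B^C\Delta^\gamma$ is exponentially small in $\ell$, so the bracket is negative for large $n$. As $\beta\ge0$, this proves \eqref{eq:goal}. Hence $\lambda(k_M-1)\ge0$, and $\Gamma$ is correct by Proposition~\ref{prop:dual}.
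\end{proof}

\subsection{Width of the protocol}

Since $m/\ell\le2/\rho$, there are polynomially many local messages.

Fix a frame. A hashed message is specified by $O(1)$ choices of the indices $i,i'$ and by:
\begin{itemize}
\item one of $2^{m-\ell}$ values of $\varphi$;
\item one of at most $2^{0.001\ell}$ sets $A$, and one of at most $2^{256\kappa\ell}$ sequences of seeds;
\item one of $O(2^{(0.97+\kappa)\ell})$ hash values, and one of $2^{\ell/128}$ patterns on a block;
\item one of at most $2^{(2h(\alpha)+2\alpha)\ell}\le2^{0.001\ell}$ pairs $(J,U_J)$.
\end{itemize}
Since $0.001+0.97+257\kappa+1/128+0.001<0.98$, there are $O(2^{m-0.02\ell})$ hashed messages.

We have $3L/m\le\rho$ and $L/2\ge\eta\ell/4$, so $(3L/m)^{L/2}\le2^{-4\ell}$. By Lemma~\ref{lem:code}, the number of noisy messages for the frame is at most
\[
2\cdot9m\,4^\ell\cdot2^{m-\ell}\cdot2^{-4\ell}\cdot2^{2\ell}=18m\,2^{m-\ell}.
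\]
Summing over the frames of Lemma~\ref{lem:frames}, we find for large $n$
\[
|\Gamma|\le\poly(n)\,2^{m-0.017\ell}\le2^{m-\ell/100}\le c^n,\qquad c=2^{1/2-\rho/400}<\sqrt2 .
\]
Theorem~\ref{thm:main} follows from Proposition~\ref{prop:dual} and \eqref{eq:down}.\qed

\section{Pairings give semidefinite lifts}\label{sec:psd}

A \emph{semidefinite lift} of size $r$ expresses a polytope as a linear image of an affine section of the cone of $r\times r$ positive semidefinite matrices. Such a lift exists whenever the slack matrix can be written as $S_{ij}=\langle X_i,Y_j\rangle$ with $X_i,Y_j$ in that cone \cite{GPT}. The recent preprint \cite{OAI} gives the lower bound $2^{\Omega(n)}$ for $P_{PM}(n)$. Here a short argument gives an explicit base below $\sqrt2$.

\begin{prop}
For every graph $G$ on $n$ vertices, $\Pm(G)$ has a semidefinite lift of size $\poly(n)\,2^{h(1/3)n/2}=O(1.375^n)$.
\end{prop}

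\begin{proof}
Each linear inequality costs one more diagonal entry. As in \eqref{eq:down}, it therefore suffices to factor the odd set rows of the slack matrix of $P_{PM}(2m)$.

By the first paragraph of the proof of Lemma~\ref{lem:frames} and a union bound, there is a list of $\poly(m)$ pairings $M_0$ of $V$ such that every $M$ forms a Hamiltonian cycle with one of them. Let $\mathcal W$ be the family of sets consisting of at most $m/3$ pairs from one such $M_0$ and at most two further vertices. Then $|\mathcal W|\le\poly(m)\,2^{h(1/3)m}$. Let $o(W)\in\{0,1\}$ be the parity of $|U\cap W|$, and let $v(U)=(1,(o(W))_{W\in\mathcal W})$.

Order the edges of $M$ along the cycle and divide them into three runs of at most $\lceil m/3\rceil$ edges, with vertex sets $Z_1,Z_2,Z_3$. For $e\in M$, let $W_e$ be the vertex set of the edges preceding $e$ in its run. The sets $e$, $W_e$, $W_e\cup e$ and $Z_i$ belong to $\mathcal W$, and by telescoping
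\[
k_M(U)-1=\bigl(o(Z_1)+o(Z_2)+o(Z_3)-1\bigr)+\sum_{e\in M}\bigl(o(W_e)+o(e)-o(W_e\cup e)\bigr).
\]
For odd $U$, each bracket is $0$ or $2$, so it equals half its square. Each bracket is also a linear form in $v(U)$ with coefficients depending only on $M$. Hence $k_M(U)-1=\langle v(U)v(U)^\top,Y_M\rangle$ with $Y_M$ positive semidefinite.
\end{proof}

We do not know whether linear formulations can reach a base appreciably smaller than $\sqrt2$, such as $1.4$. The exponential growth rate of $\xc(P_{PM}(n))$ remains open. By \cite{Rot} and Theorem~\ref{thm:main}, it lies strictly between $1$ and $\sqrt2$.

\begin{thebibliography}{99}

\bibitem{Bjo} A. Bj\"orklund, \emph{Counting perfect matchings as fast as Ryser}, Proc. SODA 2012.

\bibitem{CLRS} S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer, \emph{Approximate constraint satisfaction requires large LP relaxations}, J. ACM 63 (2016); arXiv:1309.0563.

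\bibitem{Cuf} P. Cuff, \emph{Distributed channel synthesis}, IEEE Trans. Inform. Theory 59 (2013).

\bibitem{CP} M. Cygan and M. Pilipczuk, \emph{Faster exponential-time algorithms in graphs of bounded average degree}, Inform. and Comput. 243 (2015).

\bibitem{DOS} A. De, R. O'Donnell and R. Servedio, \emph{Sharp bounds for population recovery}, arXiv:1703.01474.

\bibitem{Edm} J. Edmonds, \emph{Maximum matching and a polyhedron with $0,1$-vertices}, J. Res. Nat. Bur. Standards 69B (1965).

\bibitem{FFGT} Y. Faenza, S. Fiorini, R. Grappe and H. R. Tiwary, \emph{Extended formulations, nonnegative factorizations, and randomized communication protocols}, Math. Program. 153 (2015); arXiv:1105.4127.

\bibitem{GPT} J. Gouveia, P. A. Parrilo and R. R. Thomas, \emph{Lifts of convex sets and cone factorizations}, Math. Oper. Res. 38 (2013).

\bibitem{KPT} V. Kaibel, K. Pashkovich and D. O. Theis, \emph{Symmetry matters for sizes of extended formulations}, SIAM J. Discrete Math. 26 (2012); arXiv:0911.3712.

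\bibitem{MS} A. Moitra and M. Saks, \emph{A polynomial time algorithm for lossy population recovery}, Proc. FOCS 2013; arXiv:1302.1515.

\bibitem{OAI} OpenAI, \emph{Exponential PSD rank of positively shifted matching matrices}, preprint, October 2026, \texttt{github.com/openai/math}.

\bibitem{PSW} Y. Polyanskiy, A. T. Suresh and Y. Wu, \emph{Sample complexity of population recovery}, Proc. COLT 2017; arXiv:1702.05574.

\bibitem{Ran} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{Rot} T. Rothvoss, \emph{The matching polytope has exponential extension complexity}, J. ACM 64 (2017); arXiv:1311.2369.

\bibitem{SW} D. Slepian and J. K. Wolf, \emph{Noiseless coding of correlated information sources}, IEEE Trans. Inform. Theory 19 (1973).

\bibitem{Szu} M. Szusterman, \emph{Markovian protocols and an upper bound on the extension complexity of the matching polytope}, arXiv:2602.11382.

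\bibitem{Wyn} A. D. Wyner, \emph{The common information of two dependent random variables}, IEEE Trans. Inform. Theory 21 (1975).

\bibitem{Yan} M. Yannakakis, \emph{Expressing combinatorial optimization problems by linear programs}, J. Comput. System Sci. 43 (1991).

\end{thebibliography}

\section{Appendix}

\subsection{Frames fitting every perfect matching}

\begin{proof}[Proof of Lemma~\ref{lem:frames}]
There are at most $n^m$ perfect matchings. Fix one of them, $M$, and let $M_0$ be a uniformly random pairing of $V$. Following the alternating walk from a fixed vertex shows that $M\cup M_0$ is a Hamiltonian cycle with probability $\prod_{i=2}^m\frac{2i-2}{2i-1}\ge\frac1m$.

Draw $\ell$ pairs of $M_0$ successively, uniformly and without replacement. Let $R$ be their union, and split the remaining pairs as evenly as possible into $P_1$ and $P_2$. Suppose that $M\cup M_0$ is a Hamiltonian cycle. Divide the pairs of $M_0$, in cyclic order, into $r=\ell/1024$ segments, each of size between $m/(2r)$ and $2m/r$. The first $r$ draws hit all segments with probability at least
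\[
r!\,(2r)^{-r}\ge(2e)^{-r}\ge2^{-0.003\ell}.
\]
In that case $M\cup P$ has no cycle, and each path meets at most two segments. It then contains at most $4m/r=2^{12}m/\ell$ pairs.

So the random frame fits $M$ with probability at least $2^{-0.003\ell}/m$. By a union bound, $\lceil2m^2\ln(n)\,2^{0.003\ell}\rceil$ independent frames form a suitable list with positive probability.
\end{proof}

\subsection{A codebook that imitates noise}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $m'=|P_i|$, and let $\nu$ be the law of a sum of $L$ independent uniformly random unit vectors of $\F^{P_i}$. It is supported on vectors of even weight at most $L$. The mean of $\chi_W$ under $\nu$ is $(1-2|W|/m')^L$, which lies in $[0,1]$ because $L$ is even. By Fourier inversion, $\nu$ is largest at $0$. The sum vanishes only if the $L$ unit vectors can be grouped into equal pairs, so
\[
\max\nu=\nu(0)\le(L-1)!!\,(m')^{-L/2}\le(3L/m)^{L/2}.
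\]

Put $\Theta=2^{m'}(3L/m)^{L/2}\ge1$ and $N=\lceil8m\,4^\ell\Theta\rceil$. Choose $y_1,\dots,y_N$ independently and uniformly. For fixed $y$ and $W$, the variables
\[
2^{m'}\nu(y+y_j)\,\chi_W(y+y_j)
\]
have mean $(1-2|W|/m')^L$. Their absolute values and their second moments are at most $\Theta$. By Bernstein's inequality, their average differs from the mean by more than $2^{-\ell}$ with probability at most $2\exp(-N4^{-\ell}/(4\Theta))\le2e^{-2m}$. There are at most $4^m$ pairs $(y,W)$, so some choice of the $y_j$ avoids all these events.

Set $p_j(y)=\nu(y+y_j)/\sum_k\nu(y+y_k)$. The case $W=\emptyset$ shows that the denominator is positive, and (i) is clear. The sum in (ii) is the ratio of the averages for $W$ and for $\emptyset$. It is therefore within $4\cdot2^{-\ell}\le\Delta$ of $(1-2|W|/m')^L$.
\end{proof}

\subsection{Hash functions for good patterns}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
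Consider vectors indexed by the non-empty sets $J\subset R$ with $|J|\le2d$. The vector $((3/4)^{|J|})_J$ is a convex combination of the vectors $(\one_{J\subset A})_J$, $A\subset R$. By Carath\'eodory's theorem, it is a convex combination of at most
\[
\sum_{i\le2d}\binom{2\ell}i\le2^{2h(\alpha)\ell}\le2^{0.001\ell}
\]
of them. This defines the law of $A$, and the independence in (i) follows by inclusion--exclusion. Given a system, any $d$ of its pairs all meet $A$ with probability $(15/16)^d$. Apply Markov's inequality to the number of $d$-sets of pairs that all meet $A$:
\[
\Pr(A\text{ is not light})\le\frac{\binom\ell d(15/16)^d}{\binom{31\ell/32}d}\le\Bigl(\frac{15/16}{31/32-\alpha}\Bigr)^d\le0.97^d\le\Delta .
\]

Let $A$ be light. A pattern on $A_i$ is determined by one bit for each pair meeting $A_i$, together with the values of the forms that it determines. Hence
\[
|\mathcal Z_i|\le2^{31\ell/32}\sum_{j\le K+2}\binom\ell j\le2^{0.97\ell}\le N_0/D .
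\]

Choose the maps $h_{i,s}$ level by level, taking all their values independent and uniform. Suppose that the levels below $i$ have been fixed. Fix a system, a light $A$, seeds $s_1,\dots,s_{i-1}$ and a value $\xi$. Consider the number of pairs $(s,\xi')$ with
\[
s\in[D],\qquad \xi'\in\xi_i(\mathcal Z_i)\setminus\{\xi\},\qquad h_{i,s}(\xi')=h_{i,s}(\xi).
\]
Given the values $h_{i,s}(\xi)$, this number is a sum of at most $N_0$ independent indicators of mean $1/N_0$. It exceeds $\ell^2$ with probability at most $1/(\ell^2)!$. There are only $2^{O(\ell\log\ell)}$ choices of the fixed data, so we can choose level $i$ so that the number never exceeds $\ell^2$.

In particular, each $h_{i,s}$ is at most $(\ell^2+1)$-to-one on $\xi_i(\mathcal Z_i)$. Restrictions of good patterns are good. So, by induction on $i$, the maps $\xi_i$ and $H_i$ are at most $(\ell^2+1)^{i-1}$-to-one and $(\ell^2+1)^i$-to-one on $\mathcal Z_i$, respectively. The number of pairs in (iii) is then at most $\ell^2(\ell^2+1)^{i-1}$. Since $(\ell^2+1)^{256}\le B$, both (ii) and (iii) follow.
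\end{proof}

\end{document}
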